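\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathrm{E}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mD}{\mathbf{D}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\mU}{\mathbf{U}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\mX}{\mathbf{X}}
\newcommand{\mY}{\mathbf{Y}}
\newcommand{\mZ}{\mathbf{Z}}
\newcommand{\vth}{\boldsymbol{\theta}}
\DeclareMathOperator{\Tr}{Tr}

\title{An Elementary Proof of the Minimax Lower Bound\\ for Dictionary Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the lower bound of Jung, Eldar and G\"ortz on the worst-case mean
squared error (MSE) of learning a dictionary from noisy sparse combinations of its
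columns. The known derivations rest on a random packing, a bound on mutual
information and Fano's inequality. We give a short, self-contained proof that needs
none of these. The reference dictionary is perturbed by independent random signs,
and the error in estimating each sign is bounded by one application of the
Cauchy--Schwarz inequality. The proof improves both terms of the original bound and
replaces its conditions on the dimensions by the requirement that the signals have
at least two entries.
\end{abstract}

\section{Introduction}
\label{sec_intro}

In dictionary learning, a matrix $\mD\in\mathbb{R}^{m\times p}$ is to be estimated
from $N$ independent copies of the vector
\begin{equation}
\label{equ_model}
\mathbf{y}=\mD\mathbf{x}+\mathbf{w}.
\end{equation}
The coefficient vector $\mathbf{x}\in\mathbb{R}^p$ is random, $s$-sparse and
unobserved. The noise $\mathbf{w}\sim\mathcal{N}(\mathbf{0},\sigma^2\mathbf{I})$,
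with $\sigma>0$, is independent of $\mathbf{x}$. We ask how much error every
learning scheme must incur, even if $\mD$ is known to lie within distance $r$ of a
given reference dictionary.

\emph{State of the Art:}
Jung, Eldar and G\"ortz \cite{JEG14} gave the lower bound
$\min\{r^2/16,\,p^2/(5120Ns\,\SNR)\}$ on the minimax MSE, where $\SNR$ is the signal
to noise ratio. They deduce it from two lemmas whose proofs are not included in
\cite{JEG14}. Their journal paper \cite{JEG16} carries out the method in full,
allows general coefficient distributions and gains a factor of order $m$ in the
second term. The method has four stages. A probabilistic argument produces
exponentially many well-separated sign patterns. These patterns are turned into
dictionaries. The mutual information between the dictionary and the data, given
side information on the coefficients, is bounded through Kullback--Leibler
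divergences. Finally, the learning scheme is converted into a detector, to which the
inequalities of Markov and Fano are applied. The authors of \cite{SBS18} extend this
method to Kronecker-structured dictionaries. We are not aware of a proof of the
bound of \cite{JEG14} by another route.

\emph{Contribution:}
We keep only the second stage, and use it for \emph{all} sign patterns. The signs
are then independent and the MSE is at least a sum of scalar errors, each of which
can be bounded directly. No packing, detector or information measure appears. The
only facts used without proof are elementary Euclidean geometry and the inequalities
of Cauchy--Schwarz and Jensen.

The ingredients have earlier sources. Conditioning on the coefficients and mapping
sign patterns to normalized dictionaries are taken from \cite{JEG16}. Treating a
hypercube of parameters one coordinate at a time is the idea of Assouad
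\cite{Assouad83,Yu97}; it is used for sparse linear models in \cite{ACD13}. Our
scalar bound is a two-point inequality of classical type, and its proof is the
change of measure of Brown and Low \cite{BL96}, in a form close to \cite{DR18}. What
we add is the observation that these ingredients suffice, and that they give a
stronger bound than that of \cite{JEG14}.

\emph{Outline of the Paper:}
Section~\ref{sec_problem} fixes the model and explains the approach.
Section~\ref{sec_result} states the bound of \cite{JEG14} and a strengthening of it.
Section~\ref{sec_proof} contains the complete proof of both.

\emph{Notation:}
We write $[k]:=\{1,\ldots,k\}$, and $\mathbf{e}_j$ for the $j$th standard basis
vector. Matrices carry the inner product
$\langle\mathbf{A},\mB\rangle:=\Tr\{\mathbf{A}^T\mB\}$ and the associated Frobenius
norm $\|\cdot\|_\F$. Expectation is denoted by $\E\{\cdot\}$.

\section{Problem Formulation}
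\label{sec_problem}

\subsection{The Dictionary Learning Problem}

Our setting is that of \cite{JEG14}. Placing the $N$ copies of \eqref{equ_model}
side by side gives
\[
\mY=\mD\mX+\mW ,
\]
where $\mW\in\mathbb{R}^{m\times N}$ has i.i.d.\ $\mathcal{N}(0,\sigma^2)$ entries
and is independent of $\mX\in\mathbb{R}^{p\times N}$. Let $\mathcal{D}$ be the set
of $m\times p$ matrices with unit-norm columns. For a known reference
dictionary\footnote{The normalization of $\mD_0$ is implicit in \cite{JEG14} and
explicit in \cite{JEG16}. Without it, $\mathcal{X}(\mD_0,r)$ could be a single
point.} $\mD_0\in\mathcal{D}$ and a radius $r>0$, the unknown dictionary lies in
\[
\mathcal{X}(\mD_0,r):=\{\mD\in\mathcal{D}:\|\mD-\mD_0\|_\F\le r\}.
\]
The minimax risk is
\[
\varepsilon:=\inf_{\widehat{\mD}}\ \sup_{\mD\in\mathcal{X}(\mD_0,r)}
\E\{\|\widehat{\mD}(\mY)-\mD\|_\F^2\},
\]
where the infimum runs over all measurable maps
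$\widehat{\mD}:\mathbb{R}^{m\times N}\to\mathbb{R}^{m\times p}$.

In the \emph{sparse Gaussian model} of \cite{JEG14}, the support of $\mathbf{x}$ is
uniform among the subsets of $[p]$ of size $s\ge1$. Given the support, the active
entries are i.i.d.\ $\mathcal{N}(0,\sigma_a^2)$, and $\SNR:=\sigma_a^2/\sigma^2$.
Each entry is active with probability $s/p$, so
\begin{equation}
\label{equ_moment}
\E\{x_j^2\}=(s/p)\,\sigma_a^2\qquad\text{for all }j\in[p].
\end{equation}
This is the only property of the coefficient distribution that we need.

\subsection{Learning One Sign at a Time}

The worst-case MSE of a scheme is at least its average MSE for a randomly drawn
dictionary. We draw the dictionary by moving $\mD_0$ by $\pm t$, with independent
signs, in $(m-1)p$ orthonormal directions. To bound the error in one of these
directions, we reveal $\mX$ and all the other signs. What remains unknown is a
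single sign, which multiplies a known signal in white Gaussian noise. If $t$ is so
small that the mean energy of this signal is at most $\sigma^2$, then the sign costs
a squared error of at least $t^2/e$. Adding these errors gives the bound.

\section{A Lower Bound on the Minimax Risk}
\label{sec_result}

The result to be proved is the following.

\begin{theorem}[Jung, Eldar and G\"ortz {\cite[Theorem 3.1]{JEG14}}]
\label{thm_original}
In the sparse Gaussian model, suppose that $r\le1/\sqrt{p}$, $p>64$ and
$m\ge192s(9+2\log(p/s))$. Then
\begin{equation}
\label{equ_original}
\varepsilon\ge\min\bigg\{\frac{r^2}{16},\ \frac{\SNR^{-1}p^2}{5120Ns}\bigg\}.
\end{equation}
\end{theorem}

We obtain it as a special case of a statement with fewer hypotheses.

\begin{theorem}
\label{thm_general}
Let $m\ge2$ and $0<r\le2\sqrt{p}$. Let $\mathbf{x}$ have any distribution with
$\E\{x_j^2\}\le\sigma_x^2$ for all $j\in[p]$, where $\sigma_x>0$. Then
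\begin{equation}
\label{equ_general}
\varepsilon\ge\frac1e\,\min\bigg\{\frac{r^2}{4},\
\frac{(m-1)\,p\,\sigma^2}{N\sigma_x^2}\bigg\}.
\end{equation}
\end{theorem}

The condition on $r$ loses nothing, because
$\mathcal{X}(\mD_0,2\sqrt{p})$ is all of $\mathcal{D}$. When the first term of
\eqref{equ_general} is the smaller one, the bound is tight up to the factor $4e$,
since the constant estimate $\widehat{\mD}=\mD_0$ has MSE at most $r^2$.

In the sparse Gaussian model, the second term of \eqref{equ_general} exceeds that of
\eqref{equ_original} by the factor $5120(m-1)/e$. Growth in $m$ is already present
in \cite{JEG16}. Indeed, taking $\sigma_x^2$ to be the largest eigenvalue of
$\E\{\mathbf{x}\mathbf{x}^T\}$ gives the scaling found there for general
coefficients. That paper also has a separate bound for Gaussian coefficients at low
SNR, which we do not treat.

\section{Proof of the Main Result}
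\label{sec_proof}

For each $j\in[p]$, choose $m-1$ orthonormal vectors $\mathbf{u}\in\mathbb{R}^m$
orthogonal to the column $\mD_0\mathbf{e}_j$, and form the matrices
$\mathbf{u}\mathbf{e}_j^T$. List all these matrices as $\mU_1,\ldots,\mU_n$, where
$n:=(m-1)p$. They are orthonormal, and each is orthogonal to $\mD_0$. The first
lemma says that small signed steps in these directions give admissible dictionaries.

\begin{lemma}
\label{lem_cube}
Let $r\le2\sqrt{p}$, $t^2\le r^2/(4n)$ and $\tau:=(m-1)t^2$. Then, for every
$\vth\in\{-t,t\}^n$,
\[
\mD_{\vth}:=\sqrt{1-\tau}\,\mD_0+\sum_{l\in[n]}\theta_l\mU_l
\ \in\ \mathcal{X}(\mD_0,r).
\]
\end{lemma}

\begin{proof}
We have $\tau\le r^2/(4p)\le1$. Each column of $\mD_{\vth}$ has squared norm
$(1-\tau)+(m-1)t^2=1$, and
$\|\mD_{\vth}-\mD_0\|_\F^2=2p\,(1-\sqrt{1-\tau})\le2p\tau<r^2$.
\end{proof}

The second lemma bounds the error in estimating a single sign.

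\begin{lemma}
\label{lem_sign}
Let $t>0$, and let $\theta$ be uniform on $\{-t,t\}$ and independent of $\mW$. For
every fixed $\mM\in\mathbb{R}^{m\times N}$ and every measurable
$g:\mathbb{R}^{m\times N}\to\mathbb{R}$,
\[
\E\{(g(\theta\mM+\mW)-\theta)^2\}\ge t^2\exp(-t^2\|\mM\|_\F^2/\sigma^2).
\]
\end{lemma}

\begin{proof}
Let $f(\mZ)\propto\exp(-\|\mZ\|_\F^2/(2\sigma^2))$ be the density of $\mW$, and put
$\kappa:=\exp(t^2\|\mM\|_\F^2/\sigma^2)$. For $a=\pm t$, the parallelogram law gives
$f(\mZ)=\sqrt{\kappa f(\mZ-a\mM)f(\mZ+a\mM)}$. By Cauchy--Schwarz,
$A_a:=\int|g(\mZ)-a|\,f(\mZ)\,d\mZ$ therefore satisfies
\[
A_a^2\le\kappa\int(g(\mZ)-a)^2f(\mZ-a\mM)\,d\mZ\int f(\mZ+a\mM)\,d\mZ
=\kappa\,\E\{(g(a\mM+\mW)-a)^2\}.
\]
The triangle inequality gives $A_t+A_{-t}\ge2t$, so $(A_t^2+A_{-t}^2)/2\ge t^2$.
Averaging the display over $a=\pm t$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_general}]
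Define $t>0$ by
\[
t^2:=\min\bigg\{\frac{r^2}{4n},\ \frac{\sigma^2}{N\sigma_x^2}\bigg\}.
\]
Draw $\vth$ uniformly from $\{-t,t\}^n$, independently of $(\mX,\mW)$, and let
$\mY=\mD_{\vth}\mX+\mW$. By Lemma~\ref{lem_cube}, the worst-case MSE of any scheme
$\widehat{\mD}$ is at least
\begin{equation}
\label{equ_split}
\E\{\|\widehat{\mD}(\mY)-\mD_{\vth}\|_\F^2\}
\ge\sum_{l\in[n]}\E\{(\langle\mU_l,\widehat{\mD}(\mY)\rangle-\theta_l)^2\},
\end{equation}
where we used that the $\mU_l$ are orthonormal and
$\langle\mU_l,\mD_{\vth}\rangle=\theta_l$.

Fix $l$, and condition on $\mX$ and on all $\theta_{l'}$ with $l'\neq l$. This does
not change the distribution of $(\theta_l,\mW)$, and
$\mY=\mB+\theta_l\mU_l\mX+\mW$ with the now fixed matrix
$\mB:=(\mD_{\vth}-\theta_l\mU_l)\mX$. Apply Lemma~\ref{lem_sign} with
$\mM=\mU_l\mX$ and $g(\mZ)=\langle\mU_l,\widehat{\mD}(\mB+\mZ)\rangle$. Removing the
conditioning and using Jensen's inequality, we find that the $l$th term of
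\eqref{equ_split} is at least
\[
t^2\,\E\{\exp(-t^2\|\mU_l\mX\|_\F^2/\sigma^2)\}
\ge t^2\exp(-t^2\,\E\{\|\mU_l\mX\|_\F^2\}/\sigma^2)\ge t^2/e.
\]
The last step holds because $\mU_l=\mathbf{u}\mathbf{e}_j^T$ gives
$\E\{\|\mU_l\mX\|_\F^2\}=N\,\E\{x_j^2\}\le N\sigma_x^2$. Hence
$\varepsilon\ge nt^2/e$, which is \eqref{equ_general}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_original}]
The hypotheses imply $m\ge2$ and $r\le2\sqrt{p}$. By \eqref{equ_moment},
Theorem~\ref{thm_general} applies with $\sigma_x^2=(s/p)\sigma_a^2$ and yields
\[
\varepsilon\ge\min\bigg\{\frac{r^2}{4e},\
\frac{m-1}{e}\cdot\frac{\SNR^{-1}p^2}{Ns}\bigg\}.
\]
Since $4e<16$ and $(m-1)/e>1/5120$, this implies \eqref{equ_original}.
\end{proof}

\section{Conclusion}

The minimax bound of \cite{JEG14} follows from the difficulty of estimating one sign
in Gaussian noise, counted once for each of the $(m-1)p$ degrees of freedom of a
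normalized dictionary. Sparsity enters only through the second moments of the
coefficients, and no compressed sensing condition on $m$ is needed. Because the
proof conditions on $\mX$, the bound also holds for schemes that are given the
coefficients. For the same reason, it does not measure the additional cost of not
knowing them.

\begin{thebibliography}{9}

\bibitem{JEG14}
A.~Jung, Y.~C.~Eldar, and N.~G\"ortz,
``Performance limits of dictionary learning for sparse coding,''
in \emph{Proc. 22nd European Signal Processing Conference}, Lisbon, 2014;
arXiv:1402.4078.

\bibitem{JEG16}
A.~Jung, Y.~C.~Eldar, and N.~G\"ortz,
``On the minimax risk of dictionary learning,''
\emph{IEEE Trans. Inf. Theory}, vol.~62, no.~3, pp.~1501--1515, 2016;
arXiv:1507.05498.

\bibitem{SBS18}
Z.~Shakeri, W.~U.~Bajwa, and A.~D.~Sarwate,
``Minimax lower bounds on dictionary learning for tensor data,''
\emph{IEEE Trans. Inf. Theory}, vol.~64, no.~4, 2018; arXiv:1608.02792.

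\bibitem{Assouad83}
P.~Assouad,
``Deux remarques sur l'estimation,''
\emph{C. R. Acad. Sci. Paris S\'er. I Math.}, vol.~296, pp.~1021--1024, 1983.

\bibitem{Yu97}
B.~Yu,
``Assouad, Fano, and Le Cam,''
in \emph{Festschrift for Lucien Le Cam}, Springer, 1997, pp.~423--435.

\bibitem{ACD13}
E.~Arias-Castro, E.~J.~Cand\`es, and M.~A.~Davenport,
``On the fundamental limits of adaptive sensing,''
\emph{IEEE Trans. Inf. Theory}, vol.~59, no.~1, pp.~472--481, 2013.

\bibitem{BL96}
L.~D.~Brown and M.~G.~Low,
``A constrained risk inequality with applications to nonparametric functional
estimation,''
\emph{Ann. Statist.}, vol.~24, no.~6, pp.~2524--2535, 1996.

\bibitem{DR18}
J.~C.~Duchi and F.~Ruan,
``A constrained risk inequality for general losses,''
arXiv:1804.08116, 2018.

\end{thebibliography}

\end{document}
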